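# A Decidability Dichotomy for Multi-Robot Temporal Logic Planning under Timing Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**—Planners for global Linear Temporal Logic (LTL) tasks typically return prefix-suffix plans that are correct if the robots move in step. Real robots drift apart and must be realigned by signals. In this paper, we determine exactly which communication graphs allow correct plans to be synthesized. We consider holonomic point robots in a polyhedral workspace, next-free LTL tasks, and open-loop prefix-suffix programs that move, send instantaneous signals, and wait for them. If the pace of each robot is uncertain within a fixed factor $\lambda>1$, however close to 1, then the existence of a correct plan is decidable if and only if the graph has a directed spanning tree. If the paces are arbitrary, it is decidable if and only if the graph is strongly connected. The same conditions characterize when the prefix-suffix form loses no generality. These negative results hold in an obstacle-free square with two regions. For two robots with arbitrary paces and no communication, we also prove undecidability for one fixed task $(\neg\xi_1\,\mathcal U\,\xi_2)\wedge\Diamond\xi_3$ with propositional $\xi_1,\xi_2,\xi_3$, when a planar workspace is the input.

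## I. Introduction

Temporal logic planning computes robot trajectories for tasks such as sequencing, surveillance and rendezvous. For a team with a global LTL task, the standard approach searches the product of the joint state space and a Büchi automaton for a prefix followed by a repeating suffix [2]. Sampling-based methods scale this search to large teams [3], and TL-RRT$^*$, due to Luo, Kantaros and Zavlanos [1], performs it directly in the continuous workspace. Its guarantees assume that all robots reach their waypoints simultaneously. The extension to asynchronous execution is posed as future work in [1, Sec. IV-C].

Most existing methods for asynchronous execution plan first and synchronize afterwards. Kloetzer and Belta [4] test whether unsynchronized motion can violate the task. Kloetzer, Ding and Belta [5] reduce the number of synchronization moments along a given run. For travel times with bounded deviations, Ulusoy et al. treat trace-closed tasks [6], and they treat general tasks by attaching wait and notify instructions to a given run when the robots can communicate freely [7]. Sahin, Nilsson and Ozay [8] give a sound and partially complete method for robots whose lag stays bounded. These works do not determine when a complete planner exists if the communication links are restricted and the paths, timings and signals may all be chosen together.

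Related questions arise in distributed synthesis, which is undecidable in general [9], and undecidable for asynchronous systems with two unknown processes [10]. Gastin and Sznajder [11] obtain decidability for a class of specifications on strongly connected signal architectures. In these works the processes react to inputs, whereas a motion plan has no inputs and faces uncertainty only in its timing. The closest result on clock drift that we know of is due to Akshay et al. [12]. They show that it is undecidable, even for bounded drift, whether a given network of timed automata accepts some word under all clock rates. There, the components read each other's clocks and the accepting run may depend on the rates. Here, the task is untimed, the planner chooses all durations, and one plan must serve for all rates.

We make three contributions. First, for open-loop prefix-suffix programs and next-free tasks, we classify all communication graphs (Theorem VI.1).

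| Pace of each robot | Planning is decidable if and only if |
|---|---|
| known within a fixed factor $\lambda\in(1,\infty)$ | some robot has a signal path to every robot |
| arbitrary | every robot has a signal path to every robot |

On all other graphs there are also solvable tasks with no prefix-suffix solution. Second, for two robots with arbitrary paces and no communication, a single precedence or response pattern together with a destination already gives undecidability (Theorem VI.2). Patterns of this kind appear in the benchmark tasks of [1]. Third, we derive limits on randomized planners and on the minimization of communication (Corollary VI.3).

The decidable cases rest on standard ideas, namely a master clock and token passing (cf. [11]). Checking a computation by comparing two tapes is also classical [13], and replacing memory by head positions is familiar from stateless multihead automata [14]. The new steps address two freedoms of a motion planner. It can choose timings that prevent the robots from ever running in step, and it can make a holonomic robot retrace its path. We show that the task itself can take both freedoms away.

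Sections II and III give the preliminaries and the problem. Section IV constructs plans in the decidable cases, and Section V constructs the hard tasks. Section VI proves the main results, with details in the appendices, and Section VII concludes.

## II. Preliminaries

Formulas of $\mathrm{LTL}_{-\bigcirc}$ are built from atomic propositions with the Boolean operators and the until operator $\mathcal U$. The operators $\Diamond$ and $\Box$ are derived as usual. We use two facts from [2]. First, satisfaction is unchanged when letters of a word are repeated finitely often. Second, given a finite labeled graph and an initial vertex, one can decide whether some infinite walk from that vertex satisfies a given formula and, if so, compute an eventually periodic one.

For formulas $p_1,\dots,p_r$, with consecutive ones mutually exclusive, define
$$\mathrm{seq}(p_r)=p_r,\qquad \mathrm{seq}(p_1,\dots,p_r)=p_1\wedge\big(p_1\,\mathcal U\,\mathrm{seq}(p_2,\dots,p_r)\big).$$
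This formula says that $p_1,\dots,p_r$ hold over consecutive nonempty stretches of time, starting now. Thus $\neg\Diamond\,\mathrm{seq}(p_1,\dots,p_r)$ forbids the factor $p_1\cdots p_r$ in the word obtained by deleting repetitions.

## III. Problem Formulation

Consider $N$ point robots in a free space $\mathcal W_{\rm free}\subset\mathbb R^d$, $d\in\{2,3\}$, with labeled regions $\ell_1,\dots,\ell_W$. All these sets are finite unions of compact rational polytopes. Let $\partial=\bigcup_j\partial\ell_j$. The initial positions are rational points of $\mathcal W_{\rm free}\setminus\partial$, and collisions between robots are not modeled.

The proposition $\pi_i^{\ell}$ holds when robot $i$ is in region $\ell$. By convention, a robot on $\partial$ keeps the propositions it had just before reaching $\partial$. A segment is *admissible* if it lies in $\mathcal W_{\rm free}$, has its endpoints outside $\partial$, and meets $\partial$ in finitely many points. A directed *signal graph* $\mathcal G$ on $\{1,\dots,N\}$ has an edge $i\to j$ if robot $i$ can signal robot $j$.

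**Definition III.1 (Plan).** A *program* for robot $i$ is an infinite sequence of instructions of three kinds:

- $\texttt{move}(\mathbf y,D)$: travel to $\mathbf y$ along an admissible segment, with duration $D>0$. If $\mathbf y$ is the current position, the robot rests.
- $\texttt{send}(j)$, where $i\to j$ is an edge of $\mathcal G$.
- $\texttt{wait}(j)$, where $j\to i$ is an edge of $\mathcal G$.

The durations in a program must have an infinite sum. A *plan* consists of one program per robot. It is *prefix-suffix* if every program is eventually periodic, and *silent* if it contains only moves.

**Definition III.2 (Execution).** Let $\lambda\in(1,\infty]$. A *clock* is a continuous, piecewise linear, unbounded function $\theta$ on $[0,\infty)$ with $\theta(0)=0$. Its slopes lie in $[1,\lambda]$ if $\lambda<\infty$, and in $[0,\infty)$ if $\lambda=\infty$. A choice of one clock per robot determines an *execution*, in which every robot performs its instructions in order:

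- A move proceeds uniformly over $D$ units of the robot's clock.
- A send takes no time.
- The $k$-th $\texttt{wait}(j)$ of robot $i$ holds it in place until robot $j$ has performed its $k$-th $\texttt{send}(i)$, possibly forever.

The execution with all clocks equal to the identity is called *nominal*.

Thus $\lambda$ bounds the uncertainty in travel times and in resting times alike. The clocks affect when instructions are completed, but not which ones are. In particular, each robot follows the same path in every execution.

The *trace* of an execution is the sequence of successive sets of true propositions, with the last one repeated forever if there is a last one. A plan is *correct* for $\phi$ if the trace of every execution satisfies $\phi$.

**Problem 1.** Fix $\mathcal G$ and $\lambda$. Given a workspace, initial positions and an $\mathrm{LTL}_{-\bigcirc}$ formula $\phi$, decide whether a correct prefix-suffix plan exists.

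A *root* of $\mathcal G$ is a robot with a directed path to every other robot. We call $\mathcal G$ *$\lambda$-synchronizing* if either $\lambda<\infty$ and $\mathcal G$ has a root, or $\lambda=\infty$ and $\mathcal G$ is strongly connected.

## IV. Control Synthesis on Synchronizing Graphs

### A. Construction of Sequential Plans

A *sequential plan* is an eventually periodic sequence $(i_q,\mathbf y_q)_{q\ge1}$. In step $q$, robot $i_q$ travels to $\mathbf y_q$ along an admissible segment while all other robots rest. The plan satisfies $\phi$ if the trace of this motion does.

**Lemma IV.1.** If $\phi$ has a correct plan for some $\mathcal G$ and some $\lambda>1$, then some sequential plan satisfies $\phi$. Moreover, one can decide whether such a sequential plan exists and, if so, compute one.

*Proof.* Call the connected components of $\mathcal W_{\rm free}\setminus\partial$ *cells*. Two cells are adjacent if they contain the two endpoints of an admissible segment that meets $\partial$ exactly once. Since the data are polyhedral, there are finitely many cells, each is polygonally connected, and the cells and their adjacencies are computable. Let $G^{\rm seq}$ be the graph on $N$-tuples of cells in which one step moves at most one robot to an adjacent cell.

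A satisfying sequential plan gives a satisfying walk in $G^{\rm seq}$. Conversely, fix for each robot a point in every cell, using its initial position for its initial cell. Fix also admissible polylines between the points of adjacent cells. An eventually periodic satisfying walk then gives a sequential plan. The second claim now follows from Section II.

For the first claim, run a correct plan with all clocks at one constant slope in $(1,\lambda)$. The times at which some robot meets $\partial$ are locally finite, and a robot meets $\partial$ only in the interior of a move. Whenever several robots meet $\partial$ at the same time, perturb their clocks on a short interval around that time, leaving them unchanged elsewhere. This separates the crossings without changing the start or end time of any instruction. The resulting execution gives a satisfying walk in $G^{\rm seq}$. ∎

### B. Construction of the Programs

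**Lemma IV.2.** If $\mathcal G$ is $\lambda$-synchronizing, then every sequential plan that satisfies $\phi$ can be converted into a correct prefix-suffix plan with the same robot paths.

*Proof.* Insert resting steps so that every robot occurs in the periodic part.

Suppose that $\lambda=\infty$. In step $q$, robot $i_q$ performs $\texttt{move}(\mathbf y_q,1)$. A token is then passed, by matching sends and waits, along a fixed path of $\mathcal G$ from $i_q$ to $i_{q+1}$. The program of each robot is its part of this eventually periodic list of instructions. Only the holder of the token can move, so the steps occur one at a time and in order.

Suppose that $\lambda<\infty$, and fix a spanning tree directed away from a root. In round $q$, every robot waits for its parent, if it has one, and then signals its children. Next, robot $i_q$ performs $\texttt{move}(\mathbf y_q,1)$. The root ends its round by resting for a fixed integer duration $D\ge2\lambda$. In real time the move takes at most 1 and the rest takes at least 2. By induction, every robot finishes round $q$ before the root starts round $q+1$.

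In both cases, every execution has the trace of the sequential plan. ∎

This conversion does not use cells. It therefore applies to the output of any abstraction-free planner whose edges move one robot at a time along admissible segments.

## V. Construction of Hard Tasks

In this section, $\mathcal G$ is not $\lambda$-synchronizing. We number the robots as follows. If $\lambda=\infty$, there is no directed path from robot 2 to robot 1. If $\lambda<\infty$, then $\mathcal G$ has two distinct strongly connected components $U_1,U_2$ that no edge enters from outside, and we take $1\in U_1$ and $2\in U_2$. Our tasks mention only these two robots. Each of them spells a word by its motion, and the timing uncertainty compares the two words.

### A. Encoding of Computations

Let $\Sigma$ be a finite alphabet with distinguished letters $\mathsf s,\mathsf e$, a subset $\mathsf T\subseteq\Sigma\setminus\{\mathsf s,\mathsf e\}$, and relations $\mathsf{Hor},\mathsf{Ver}\subseteq\Sigma^2$. A *lap* is a word $z_0\cdots z_p$ such that $z_0=\mathsf s$, $z_p=\mathsf e$, these two letters occur nowhere else, and $(z_r,z_{r+1})\in\mathsf{Hor}$ for all $r<p$. A *seed* is a word that starts with $\mathsf s$ and contains no other $\mathsf s$ and no $\mathsf e$. The next lemma is a convenient form of the usual computation table of a Turing machine; see Appendix A.

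**Lemma V.1.** There are fixed $\Sigma,\mathsf s,\mathsf e,\mathsf T,\mathsf{Hor},\mathsf{Ver}$ with the following properties.

1. Every lap has exactly one letter in $\mathsf T$. We denote its position by $n$.
2. In every lap, $(z_r,z_{r+n})\in\mathsf{Ver}$ for $r=0$ and for $p-n<r\le p$, where indices are taken modulo $p+1$.
3. Call a lap *valid* if $(z_r,z_{r+n})\in\mathsf{Ver}$ also for $1\le r\le p-n$. It is undecidable whether a given seed is a prefix of a valid lap.

### B. Spelling of Words

Let the workspace be an obstacle-free square with two disjoint square regions $\ell_1,\ell_2$ in its interior. All robots start outside both regions. For $i\in\{1,2\}$, write $A=\pi_i^{\ell_1}$, $B=\pi_i^{\ell_2}$ and $O=\neg A\wedge\neg B$. Identify a finite set $\Gamma$ of *symbols* with $\{1,\dots,|\Gamma|\}$. For $g\in\Gamma$, let
$$\chi_i^g=\neg B\ \mathcal U\ \mathrm{seq}\big(B,O,\underbrace{A,O,\dots,A,O}_{g\text{ pairs}},B\big).$$
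This formula says that robot $i$ visits $\ell_1$ exactly $g$ times between its current or next visit to $\ell_2$ and the following one. When it holds, we say that robot $i$ *displays* $g$.

Under the requirement $\Box\bigvee_g\chi_i^g$, robot $i$ always displays exactly one symbol, and the symbol can change only when the robot leaves $\ell_2$. The sequence of displayed symbols, with repetitions deleted, is the same in every execution. By using the $\chi_i^g$ as arguments of $\mathrm{seq}$, we can forbid any finite set of factors in this sequence. We can do the same for the sequence of pairs displayed by robots 1 and 2.

If $\lambda=\infty$, set $M=1$. If $\lambda<\infty$, choose positive integers $k,l$ with
$$\lambda(l+1)\le k\le\lambda^2l,\tag{1}$$
which is possible for large $l$, and set $M=kl$. Let $m=4M$ and $\Gamma=\Sigma\times\mathbb Z_m$, where $\Sigma$ may be any finite alphabet. The two components of a symbol are its *letter* and its *phase*. A robot *spells* the infinite word $u_0u_1\cdots$ if it displays
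$$(u_0,0),(u_0,1),\dots,(u_0,m-1),(u_1,0),\dots$$
The symbols of this sequence are indexed from 0.

That a robot spells some word is expressible in $\mathrm{LTL}_{-\bigcirc}$. Indeed, it suffices to require a symbol at all times, fix the first phase, forbid the wrong factors of length two, and require phases 0 and 1 to recur. We can further prescribe the first letter of the word, forbid finitely many of its factors, and require a given letter to recur.

For any words $u,v$, there is a silent plan in which robot 1 spells $u$, robot 2 spells $v$, the other robots rest, and the symbols change exactly at the clock values $1,2,3,\dots$. The two robots leave $\ell_2$ at these clock values and make the required visits to $\ell_1$ in between. We call this the *uniform plan* for $u,v$. It can be taken to be prefix-suffix when $u$ and $v$ are periodic.

### C. Comparison of Words

Let $\beta$ say that the phases of robots 1 and 2 differ by at most $M$ modulo $m$. For $R\subseteq\Sigma^2$, let $\zeta(R)$ say that both phases are 0 and that the letters of robots 1 and 2, in this order, form a pair in $R$. For $P,R\subseteq\Sigma^2$, define
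$$\psi(P,R)=\neg\Diamond\Big(\zeta(P)\wedge\Big(\beta\ \mathcal U\ \big(\neg\zeta(\Sigma^2)\wedge(\beta\ \mathcal U\ \zeta(R))\big)\Big)\Big).$$
In words, the robots never advance in step from a pair in $P$ to a later pair in $R$. A *$(P,R)$-match* of two words $u,v$ is a triple $(a,b,r)$ with $r\ge1$, $(u_a,v_b)\in P$ and $(u_{a+r},v_{b+r})\in R$.

For finite $\lambda$, a planner could satisfy $\psi$ vacuously by making one robot much faster than the other. To prevent this, let $\phi_{\rm pace}$ forbid every factor of the sequence of displayed pairs in which one of the two robots changes its symbol $k+1$ times and the other at most $l-1$ times. There are finitely many such factors. For $\lambda=\infty$, let $\phi_{\rm pace}=\text{true}$.

Given a plan in which robots 1 and 2 spell $u$ and $v$, call a window $[a_0,a_0+K]\times[b_0,b_0+K]$ *exposed* if the following holds for all $P,R$. Whenever some $(P,R)$-match has both $(a,b)$ and $(a+r,b+r)$ in the window, some execution violates $\psi(P,R)$.

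**Lemma V.2 (Comparison).** Consider a plan in which robots 1 and 2 spell $u$ and $v$.

(a) If there is no $(P,R)$-match, then every execution satisfies $\psi(P,R)$.

(b) If the plan is uniform, then every execution satisfies $\phi_{\rm pace}$.

(c) If $\lambda=\infty$, then for every $K$ and all sufficiently large $a_0$, the window $[a_0,a_0+K]\times[0,K]$ is exposed.

(d) If $\lambda<\infty$, the plan is prefix-suffix, and every execution satisfies $\phi_{\rm pace}$, then for every $K$ some window of side $K$ is exposed.

Part (d) is the key step. A plan that satisfies $\phi_{\rm pace}$ under every drift must give the two robots such similar paces that the same drift can keep them in step. The proof is in Appendix B.

## VI. Completeness and Decidability

### A. Classification of Signal Graphs

**Theorem VI.1 (Dichotomy).** Fix $\lambda\in(1,\infty]$ and a signal graph $\mathcal G$.

(i) If $\mathcal G$ is $\lambda$-synchronizing, then Problem 1 is decidable. Every task with a correct plan has a correct prefix-suffix plan, and one can be computed.

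(ii) Otherwise, Problem 1 is undecidable. If $\lambda=\infty$, the existence of a correct plan of any form is undecidable as well.

(iii) In case (ii), some task has a correct silent plan but no correct prefix-suffix plan.

Statements (ii) and (iii) hold in the fixed workspace of Section V-B.

*Proof.* Statement (i) follows from Lemmas IV.1 and IV.2.

For (ii), take the data of Lemma V.1 and a seed $x$. Let $\phi_{\rm lap}$ say that each of robots 1 and 2 spells an infinite concatenation of laps, all beginning with $x$. This is expressible by a first letter, finitely many forbidden factors, and the recurrence of $\mathsf e$. Define
$$\phi_x=\phi_{\rm lap}\wedge\phi_{\rm pace}\wedge\psi\big(\{(\mathsf s,\mathsf s)\},R_1\big)\wedge\psi\big(\mathsf T\times\{\mathsf s\},R_2\big),$$
where $R_1=\{(c,c'):c\ne c'\}$ and $R_2=\{(c,c'):(c',c)\notin\mathsf{Ver}\}$. This formula is computable from $x$.

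Suppose that a valid lap $z$ begins with $x$, and take the uniform plan for $u=v=z^\omega$. The letter $\mathsf s$ occurs only at multiples of $p+1$, so the first formula $\psi$ has no match. Letters of $\mathsf T$ occur only at positions congruent to $n$ modulo $p+1$. Hence, by validity and property 2 of Lemma V.1, the second formula $\psi$ has no match either. By Lemma V.2(a) and (b), this prefix-suffix plan is correct.

Conversely, take a correct plan for $\phi_x$, assumed prefix-suffix if $\lambda<\infty$. Let robots 1 and 2 spell $u$ and $v$. We claim that there are positions $a,b$ such that $u_a=\mathsf s$, the word $z=v_b\cdots v_{b+p}$ is a lap, and $[a,a+p]\times[b,b+p]$ lies in an exposed window.

- If $\lambda=\infty$, take the first lap of $v$ and a sufficiently late lap start in $u$, and apply Lemma V.2(c).
- If $\lambda<\infty$, then $u$ and $v$ are eventually periodic, so their laps have length at most some $L$. Apply Lemma V.2(d) with $K=2L$, and choose lap starts $a\in[a_0,a_0+L]$ and $b\in[b_0,b_0+L]$.

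Since the plan is correct, neither formula $\psi$ has a match in this window. The triples $(a,b,r)$ for the first formula give $u_{a+r}=z_r$ for $1\le r\le p$. In particular, $u_{a+n}\in\mathsf T$. The triples $(a+n,b,r)$ for the second formula then give $(z_r,z_{r+n})\in\mathsf{Ver}$ for $1\le r\le p-n$. Thus $z$ is a valid lap that begins with $x$. Lemma V.1 now yields (ii).

For (iii), take $\Sigma=\{0,1\}$. The task requires both robots to spell words with infinitely many 1s, and also requires
$$\phi_{\rm pace}\wedge\psi\big(\{(1,1)\},\{(1,1)\}\big).$$
Let $u$ have its 1s at the positions $4^q$, and let $v$ have its 1s at the positions $2\cdot4^q$, for $q\ge0$. The distance between two 1s has even 2-adic valuation in $u$ and odd 2-adic valuation in $v$. Hence there is no match, and the uniform plan for $u,v$ is correct.

Now suppose that a correct prefix-suffix plan exists. Its two words have a common eventual period $L$, which we may take to exceed both preperiods. In any window of side $3L$, we can then find $a\in[a_0+L,a_0+2L)$ and $b\in[b_0+L,b_0+2L)$ with $u_a=v_b=1$. The triple $(a,b,L)$ is a match in that window. This contradicts Lemma V.2(c) or (d). ∎

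### B. Tasks with a Single Pattern

The formulas above are large and deeply nested. For arbitrary paces, the complexity can be moved entirely into the workspace. Here the regions may be disconnected and may share boundaries.

**Theorem VI.2 (Precedence and response tasks).** Let $N=2$ and $\lambda=\infty$, and let $\mathcal G$ have no edges. There are fixed propositional formulas $\xi_1,\dots,\xi_4$ such that the following holds for each of the two tasks
$$(\neg\xi_1\ \mathcal U\ \xi_2)\wedge\Diamond\xi_3\qquad\text{and}\qquad\Box(\xi_1\Rightarrow\Diamond\xi_2)\wedge\Diamond\Box\xi_4 .$$
Given a planar workspace and initial positions, it is undecidable whether a correct plan exists. The same is true for correct prefix-suffix plans.

*Proof.* We outline the construction here and give the complete argument in Appendix C. Both robots must pass through an initial corridor and then a track on which their routes spell words. Pairs of positions are classified as bad ($\xi_1$), good ($\xi_2$) or neutral. If a robot ever moves against the direction of the track, some schedule reaches a bad pair while the other robot is still in the initial corridor. Once both robots are on the track, the neutral pairs form two diagonal lanes. Schedules in the first lane check that both robots spell the same lap, and schedules in the second check that the lap is valid. Reversing time gives the second task. ∎

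### C. Consequences for Planners

**Corollary VI.3.** Let $\lambda\in(1,\infty]$.

(a) Suppose that $\mathcal G$ is not $\lambda$-synchronizing. Consider a planner that uses random bits and returns only correct prefix-suffix plans. There is no computable bound on its number of steps within which it succeeds, with positive probability, on every input that has such a plan.

(b) Consider two robots that can signal each other. No algorithm returns, for every solvable task, a correct prefix-suffix plan whose number of sends and waits, counted over the prefixes and one copy of each suffix, is within a finite factor of the minimum.

*Proof.* In (a), running the planner up to the bound on all sequences of random bits would decide Problem 1. In (b), solvability is decidable by Theorem VI.1(i). On a solvable task, the algorithm would return a silent plan exactly when a correct silent prefix-suffix plan exists. This would decide Problem 1 for two robots with no edges. ∎

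By contrast, the synchronization moments along a *given* run can be minimized by exhaustive search [5].

## VII. Conclusion

We determined which signal graphs admit a terminating and complete method for synthesizing prefix-suffix LTL plans under timing uncertainty. A directed spanning tree is necessary and sufficient for every finite $\lambda>1$, and strong connectivity is necessary and sufficient for arbitrary paces. An asynchronous extension of TL-RRT$^*$ that returns prefix-suffix programs can therefore be complete for all tasks only on these graphs. On them, it suffices to plan for one moving robot at a time.

Our results concern correctness and do not address path cost, collisions, or feedback from observations of other robots. For finite $\lambda$, undecidability is proved only for prefix-suffix plans, and we do not know whether tasks as simple as those of Theorem VI.2 remain undecidable.

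## Appendix A: Proof of Lemma V.1

Fix a deterministic Turing machine with an undecidable halting problem. It starts in a non-halting state $q_0$ on a blank cell $\sqcup$ that is followed by a binary input $\iota$, and it never moves to the left of that cell. Let $\Delta$ consist of the tape symbols, the state-symbol pairs, and a separator $\#$. Let $F:\Delta^3\to\Delta$ be the usual rule that updates a cell from its neighborhood, with $F(\cdot,\#,\cdot)=\#$. Thus a head that steps onto $\#$ disappears.

For $n\ge|\iota|+4$, define
$$w_{-1}=\sqcup,\qquad w_0\cdots w_{n-1}=\#\,(q_0,\sqcup)\,\iota\,\sqcup\cdots\sqcup,\qquad w_{r+n}=F(w_{r-1},w_r,w_{r+1})\quad(r\ge0).\tag{2}$$
The rows of length $n$ are the successive configurations of the machine, until it halts or its head disappears. Hence the machine halts on $\iota$ if and only if, for some $n$, a halting state occurs in (2). Such an occurrence has position greater than $n$.

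Let $\Sigma=(\Delta^3\times\{0,1,2,3\})\cup\{\mathsf e\}$, and call the second component of a letter its *flag*. Let $\mathsf s=((\sqcup,\#,(q_0,\sqcup)),0)$, and let $\mathsf T$ be the set of letters with flag 2. The relation $\mathsf{Hor}$ imposes the following conditions on a lap, all of which can be checked on adjacent letters:

- Consecutive triples overlap in two entries.
- The flags before $\mathsf e$ follow the pattern $0\,1^+\,2\,3^+$.
- The middle entries of the letters with flag 1 form a word in $(q_0,\sqcup)\{0,1\}^*\sqcup^+$.
- The letter with flag 2 has middle entry $\#$.
- The middle entry of the letter before $\mathsf e$ contains a halting state.

Let $(c,c')\in\mathsf{Ver}$ if $c'$ does not have flag 3, or if $c\neq\mathsf e$ and the middle entry of $c'$ is $F$ applied to the triple of $c$.

Property 1 follows from the pattern of flags. Property 2 holds because the second letter of each pair in question has flag at most 2.

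For property 3, let $x$ consist of the letters $((w_{r-1},w_r,w_{r+1}),\min\{r,1\})$ for $0\le r\le|\iota|+2$. This seed is computable from $\iota$ and does not depend on $n$. In a valid lap that begins with $x$, the relation $\mathsf{Hor}$ forces the first $n+1$ middle entries to agree with (2). By induction, $\mathsf{Ver}$ forces the remaining ones to agree with (2) as well. The last of them contains a halting state, so the machine halts. Conversely, if $w_{p-1}$ contains a halting state, then the flagged triples at positions $0,\dots,p-1$, followed by $\mathsf e$, form a valid lap that begins with $x$. ∎

## Appendix B: Proof of Lemma V.2

Throughout, $\mu$ and $\nu$ denote indices of symbols displayed by robots 1 and 2, respectively.

*Part (a).* Suppose that an execution violates $\psi(P,R)$. Then $\beta$ holds throughout a stretch of its trace that starts with $\zeta(P)$, passes through $\neg\zeta(\Sigma^2)$, and ends with $\zeta(R)$. At the start, $(\mu,\nu)=(ma,mb)$ for some $a,b$.

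Each step of the trace changes $\mu-\nu$ by at most 1, and $\beta$ excludes the residues $\pm(M+1)$ modulo $4M$. Hence $\mu-\nu$ stays within $M$ of its initial value. At the end it is a multiple of $m$, so it equals its initial value. The stretch therefore ends at $(m(a+r),m(b+r))$ for some $r$. We have $r\ge1$ because the stretch passes through $\neg\zeta(\Sigma^2)$. Thus $(a,b,r)$ is a match.

*Part (b).* Only finite $\lambda$ needs proof. Between the first and the last of $k+1$ consecutive changes of one robot, its clock advances by $k$. By (1), this takes real time at least $k/\lambda\ge l+1$. The other clock advances by at least $l+1$, so the other robot changes its symbol at least $l$ times strictly in between.

*Part (c).* Let $U$ consist of robot 1 and all robots with a directed path to it. No edge enters $U$ from outside, and $2\notin U$. Choose a time $t^*$ at which robot 2 displays index $mK$ in the nominal execution. Let $a_0$ be so large that robot 1 nominally reaches index $ma_0$ after $t^*$.

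Take a match $(a,b,r)$ in the window. Stop all clocks outside $U$, and run those in $U$ at slope 1 until robot 1 displays index $ma$. The robots in $U$ behave nominally, so they have now sent every signal that they nominally send by time $t^*$.

From this point on, running only the clocks outside $U$ advances robot 2 to any desired index up to $mK$, without moving robot 1. Running only the clocks in $U$ advances robot 1 arbitrarily far, without moving robot 2. Bring robot 2 to index $mb$. Then advance the two robots alternately, one symbol at a time, to $(m(a+r),m(b+r))$. Afterwards, run all clocks at slope 1. This execution violates $\psi(P,R)$.

*Part (d).* Let $t_\mu$ and $t'_\nu$ be the nominal times at which robots 1 and 2 change to indices $\mu$ and $\nu$. We proceed in four steps.

*1) Linear growth of $t_\mu$.* Let $C$ bound the lengths of all prefixes and suffixes. Say that an instruction depends on its predecessor in its program and, if it is a wait, on the matching send. A completed wait at position $r\geq1$ matches a send at position at most $C+Cr\le2Cr$.

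Consider a completed instruction at position $r$, together with all instructions on which it depends transitively. These dependencies are acyclic. Join it to any one of them by a chain of dependencies with the fewest signal links. This chain never returns to a robot that it has left. Indeed, by acyclicity it could return only at an earlier instruction, and the detour could then be replaced by program order. So the chain has at most $N-1$ signal links.

It follows that there are at most $N(2C)^{N-1}r$ instructions under consideration. Their durations are bounded, so the instruction is nominally completed by time $O(r)$.

The program of robot 1 is eventually periodic, and its symbol changes infinitely often. Hence its $\mu$-th change occurs within its first $O(\mu)$ instructions, and $t_\mu=O(\mu)$.

*2) Choice of the window.* The interval $[1,t_\mu]$ is covered by $O(\log\mu)$ intervals of the form $Z=[\lambda^{q/2},\lambda^{(q+1)/2}]$, with $q\ge0$ an integer. So these intervals contain unboundedly many changes of robot 1. The nominal execution satisfies $\phi_{\rm pace}$, so any $k+1$ consecutive changes of robot 1 enclose a change of robot 2. Therefore, we can choose $Z$, $a_0$ and $b_0$ such that
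$$t_\mu\in Z\ \text{ for } ma_0\le\mu\le m(a_0+K),\qquad t'_\nu\in Z\ \text{ for } mb_0\le\nu\le m(b_0+K).\tag{3}$$
All indices below lie in these ranges.

Give all robots in $U_1$ a common clock $\theta$, and all robots in $U_2$ a common clock $\theta'$. No signal enters either set from outside. Hence, at time $t$, robots 1 and 2 are at their nominal positions for the times $\theta(t)$ and $\theta'(t)$. The pair $(\theta,\theta')$ can follow any increasing polygonal curve from the origin with slopes in $[1/\lambda,\lambda]$, by running the slower clock at rate 1. In particular, it can reach any point sufficiently close to $Z\times Z$ along a straight line.

*3) Comparison of the paces.* We claim that
$$t_{\mu+k}-t_\mu\ \ge\ \lambda\,(t'_{\nu+l}-t'_\nu)\tag{4}$$
for all $\mu$ and $\nu$. Suppose not. For small $\varepsilon>0$, steer $(\theta,\theta')$ to $(t_\mu-\varepsilon,\,t'_\nu+\varepsilon)$. Then run $\theta$ at rate $\lambda$ and $\theta'$ at rate 1 until $\theta=t_{\mu+k}+\varepsilon$. At that moment $\theta'<t'_{\nu+l}$. During this stretch, robot 1 changes its symbol $k+1$ times and robot 2 at most $l-1$ times. This contradicts $\phi_{\rm pace}$.

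Let $D^*$ be the largest value of $t'_{\nu+l}-t'_\nu$ in the range (3). Split $M=kl$ steps of robot 1 into $l$ groups of $k$, and $M$ steps of robot 2 into $k$ groups of $l$. By (4) and (1),
$$t_{\mu+M}-t_\mu\ \ge\ l\lambda D^*\ \ge\ \frac{l\lambda}{k}\,(t'_{\nu+M}-t'_\nu)\ \ge\ \frac1\lambda\,(t'_{\nu+M}-t'_\nu).$$
The same argument applies with the robots exchanged. Hence
$$\frac1\lambda\ \le\ \frac{t'_{\nu+M}-t'_\nu}{t_{\mu+M}-t_\mu}\ \le\ \lambda.\tag{5}$$

*4) Construction of the violating execution.* Take a match $(a,b,r)$ in the window. By (3) and (5), for small $\varepsilon>0$ the clocks can follow the polygonal curve from the origin through the points
$$\big(t_{ma+qM}+\varepsilon,\ t'_{mb+qM}+\varepsilon\big),\qquad q=0,1,\dots,4r.$$
At point $q$, the displayed indices are $(ma+qM,\,mb+qM)$. Between consecutive points both indices advance by exactly $M$, so $\beta$ holds from point 0 to point $4r$. Moreover, $\zeta(P)$ holds at point 0, $\neg\zeta(\Sigma^2)$ holds at point 1, and $\zeta(R)$ holds at point $4r$. Any continuation of these clocks therefore violates $\psi(P,R)$. ∎

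## Appendix C: Proof of Theorem VI.2

Take the data of Lemma V.1 and a seed $x$.

*1) Construction of the workspace.* We first build a directed graph with marked vertices, called the *track*. The *block* of a letter $c$ is a directed path of five vertices, marked $(c,0),\dots,(c,4)$. The track has three parts:

- An initial path consists of the blocks of the letters of $x$, each followed by a vertex marked $(*,5)$. The last vertex of this path is the *hub*.
- For each $c\notin\{\mathsf s,\mathsf e\}$, a block of $c$ leads from the hub back to the hub.
- A block of $\mathsf e$ leads from the hub to a final vertex marked $\mathsf h$.

The second component of a mark is its *phase*. Directed walks from the first vertex to $\mathsf h$ correspond to the words $z_0\cdots z_p$ that begin with $x$, end with $\mathsf e$, and contain $\mathsf s$ and $\mathsf e$ nowhere else. Counting from 0, vertex number $6r+f$ of such a walk is marked $(z_r,f)$ for $0\le f\le4$.

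Next, we form an undirected graph. Each track vertex becomes a *middle* node. Each arc $g\to g'$ is replaced by a path from $g$ to $g'$ through two new nodes, first an *exit* and then an *entry*. The exit belongs to $g$ and the entry belongs to $g'$, and each carries the mark of the vertex to which it belongs. Finally, attach a path $S_0,\dots,S_5$, called the *stem*, with $S_5$ adjacent to the first middle node.

This graph is planar. Thicken a polygonal drawing of it into a system of corridors, and cut the corridors by pairwise disjoint doors into one piece per node. Each stem piece is a region. All track pieces with the same mark and the same kind (middle, exit or entry) together form a region. The set of region names does not depend on $x$.

Adjacent pieces lie in different regions, so robot paths correspond to walks in the undirected graph. Both robots start in $S_0$. At each step of an execution, one or both robots advance by one node. Since clocks may be stopped, every finite schedule that advances one robot at a time is the beginning of an execution.

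*2) Construction of the task.* We classify pairs of nodes, listing robot 1 first.

- **(C1)** A pair of stem nodes is neutral.
- **(C2)** Let either robot be on the track and the other in the stem. The pair is neutral if the stem node is $S_0$. It is also neutral if the track node is an entry and the stem node is $S_1$ or $S_2$. It is bad if the track node is an exit and the stem node is $S_2$.
- **(C3)** Let robot 1 be on the track. The pair is neutral if robot 2 is at $S_4$. It is also neutral if robot 2 is at $S_5$ and the mark of robot 1 is $(\mathsf s,1)$ or lies in $\mathsf T\times\{4\}$.
- **(C4)** Let the marks be $(c,f)$ and $(c',f')$, with $f-f'$ not divisible by 3. The pair is neutral, except that it is bad in three cases:
  - $(f,f')=(1,0)$ and $c\ne c'$;
  - $(f,f')=(0,4)$ and $(c',c)\notin\mathsf{Hor}$;
  - $(f,f')=(4,0)$ and $(c',c)\notin\mathsf{Ver}$.

All remaining pairs are good, including those in which both marks are $\mathsf h$. Let $\xi_1$ and $\xi_2$ describe the bad and the good pairs. Let $\xi_3$ say that both marks are $\mathsf h$, and let $\xi_4$ say that both robots are at $S_0$. These formulas do not depend on $x$.

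*3) A valid lap gives a correct plan.* Let $z$ be a valid lap that begins with $x$. Let both robots traverse the stem, follow the track along $z$, and then rest at $\mathsf h$ forever. This plan is prefix-suffix. Every execution reaches a good pair at which $\xi_3$ holds. It remains to show that the first non-neutral pair of an execution cannot be bad.

A bad pair of type (C2) consists of an exit and $S_2$. The preceding pair would consist of a middle node and $S_2$, an exit and $S_1$, or a middle node and $S_1$. None of these is neutral.

Suppose that the first non-neutral pair is bad of type (C4). Let $\mu$ and $\nu$ be the vertex numbers of the two robots along the track. Consider the first pair with both robots on the track. Its predecessor is neutral and has a robot at $S_5$. If both robots were at $S_5$, then the new pair has phases $(0,0)$ and is good, a contradiction. So, by (C3), robot 2 was at $S_5$ and robot 1 was at vertex $1$ or $6n+4$.

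Hence $\mu-\nu$ now lies in $\{1,2\}$ or in $\{6n+4,6n+5\}$. It changes by at most 1 per step, and multiples of 3 give good pairs. It therefore stays in the same set up to the bad pair. The three cases of (C4) then compare $z_r$ with $z_r$, test whether $(z_r,z_{r+1})\in\mathsf{Hor}$, and test whether $(z_r,z_{r+n})\in\mathsf{Ver}$, respectively. A valid lap passes all three tests, a contradiction.

*4) A correct plan gives a valid lap.* In a correct plan, both walks reach a node marked $\mathsf h$. Cut each walk at the first such node. We use only the following consequence of correctness:

($\star$) No schedule that advances one robot at a time reaches a bad pair before it reaches a good one.

First, neither walk steps from an entry to an exit. Suppose that one does. Advance that robot to the entry while the other stays at $S_0$. Then advance the other robot until it first reaches $S_2$. By (C1) and (C2), all pairs so far are neutral. The step to the exit now gives a bad pair, contradicting ($\star$).

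Thus each robot follows the arcs of the track. It can wander only among the nodes of its current vertex or, before its first arc, among the stem and the nodes of the first vertex. Let robots 1 and 2 follow the words $z_0\cdots z_p$ and $z'_0\cdots z'_{p'}$.

Let $\mu_0$ be the number of a vertex on the walk of robot 1 whose mark is $(\mathsf s,1)$ or lies in $\mathsf T\times\{4\}$. Consider the following schedule.

1. With robot 1 at $S_0$, advance robot 2 to its last visit to $S_4$.
2. Advance robot 1 to vertex $\mu_0$.
3. Advance robot 2 until it is about to cross its first arc. During this stage it visits only $S_5$ and nodes of vertex 0.
4. Advance the robots alternately by one vertex, starting with robot 1, and stop before either reaches $\mathsf h$.

The pairs in stages 1 and 2 are neutral by (C1)–(C3). In stages 3 and 4, either robot 2 is at $S_5$ and (C3) applies, or $\mu-\nu\in\{\mu_0,\mu_0+1\}$. Since $\mu_0\equiv1\pmod 3$, no pair of this schedule is good. By ($\star$), none is bad.

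Take $\mu_0=1$. The schedule visits $(\mu,\nu)=(6r+1,6r)$ for all $r\le\min\{p,p'\}$, so $z_r=z'_r$ for these $r$. Since $\mathsf e$ occurs only at the end of each word, $z=z'$. The schedule also visits $(6r+6,6r+4)$ for all $r<p$, so $(z_r,z_{r+1})\in\mathsf{Hor}$. Hence $z$ is a lap, and its letter in $\mathsf T$ has some position $n$.

Now take $\mu_0=6n+4$. The schedule visits $(6(n+r)+4,\,6r)$ for all $r\le p-n$, so $(z_r,z_{r+n})\in\mathsf{Ver}$. Hence $z$ is valid, and it begins with $x$ by construction of the track. Together with step 3 and Lemma V.1, this proves the claim for the first task.

*5) The second task.* Start both robots at the middle node marked $\mathsf h$. If a valid lap begins with $x$, let them follow the walks of step 3 backwards and then rest at $S_0$. Every execution is the reversal of a schedule considered in step 3. Its last non-neutral pair is therefore good, and the task is satisfied.

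Conversely, take a correct plan. The requirement $\Diamond\Box\xi_4$ forces both walks to be finite and to end at $S_0$. Their reversals satisfy ($\star$). Otherwise, we could complete an offending schedule and reverse it, obtaining an execution in which some bad pair is never followed by a good one. Step 4 now gives a valid lap that begins with $x$. ∎
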